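\documentclass{elsart}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\derives}{\ensuremath{\mathtt{\ :\!\!-}\ }}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\DMSK}{\ensuremath{\mathtt{DMS}^{\mathrm{k}}}}
\newcommand{\p}{\ensuremath{\mathcal{P}}}
\newcommand{\Gm}{G^{\mathrm{m}}}
\newcommand{\Gk}{G^{\mathrm{k}}}
\newcommand{\Ring}{\mathcal{R}_n}
\newcommand{\Ringm}{\mathcal{R}_n^{\mathrm{m}}}
\newcommand{\Tour}{\mathcal{T}_n}
\newcommand{\Tourm}{\mathcal{T}_n^{\mathrm{m}}}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\len}{\mathit{len}}
\newcommand{\unf}{\mathit{unf}}
\newcommand{\ain}{\mathit{in}}
\newcommand{\aon}{\mathit{on}}
\newcommand{\aoff}{\mathit{off}}
\newcommand{\aok}{\mathit{ok}}
\newcommand{\ago}{\mathit{go}}
\newcommand{\ayes}{\mathit{yes}}
\newcommand{\ano}{\mathit{no}}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$}
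\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}
\title{Dynamic Magic Sets versus Static Relevance and Memoing in Disjunctive Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic Magic Sets (\DMS) rewrite a disjunctive Datalog program with stratified negation so that the part relevant to a query may depend on the choices of the solver. Alviano, Faber, Greco and Leone observed exponential gains over static relevance in experiments, and asked how the method relates to memoing techniques such as hyper tableaux. We resolve both comparisons in terms of proof complexity, for ground queries and for solvers that reason from the completion and from unfounded sets.

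For every program and every binding strategy, \DMS\ never increases the number of unfounded sets needed to refute a goal, and it divides this number by at most the number of distinct Magic Sets. This factor is attained. For a fixed program and strategy, there are databases of size $O(n)$ on which every answer-preserving subset of the instantiation needs $2^n$ unfounded sets. After \DMS, one set suffices, and lookahead answers the query without branching.

The correspondence between Magic Sets and memoing, known for Datalog, fails in the presence of disjunction. On suitable positive programs of size $N$, each of \DMS\ and hyper tableaux with ground memoing has polynomial proofs where the other needs length $2^{N^{\Omega(1)}}$. One more rule per adorned predicate removes the loss. The resulting rewriting simulates ground resolution on the rules, and hence memoing, with a constant-factor overhead for each fixed program, and it keeps the exponential gains.
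\end{abstract}

\begin{keyword}
Logic Programming \sep Stable Models \sep Magic Sets \sep Unfounded Sets \sep Proof Complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Disjunctive Datalog extends deductive databases with rules whose conclusion is a choice among alternatives. Under the stable model semantics, its queries reach the second level of the polynomial hierarchy \cite{EGM}. A system for this language first instantiates the program and then searches for stable models. The search can take exponential time, so it matters which parts of the program it has to consider.

For Datalog, the standard way to focus on a query is the Magic Set method \cite{BMSU}. Its power is well understood: bottom-up evaluation of the rewritten program matches top-down evaluation with memoing \cite{Bry,Ullman}. There are two extensions to disjunctive Datalog. The \emph{static} method of Greco \cite{Greco} selects a subset of the instantiation before the search starts. In the \emph{Dynamic Magic Sets} (\DMS) of Alviano, Faber, Greco and Leone \cite{AFGL}, the relevant part varies from one stable model to another.

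Alviano et al.\ proved \DMS\ correct, but two questions about its power remained. The first is whether dynamic relevance is inherently better than static relevance. The reported gains are experimental, and they might disappear with clause learning, a better branching heuristic or a finer static analysis. The second question is raised in the conclusion of \cite{AFGL}: does the correspondence with memoing carry over to disjunctive programs, for instance with hyper tableaux \cite{BFN} in the role of memoing?

In this article we answer both questions by comparing shortest proofs. We consider ground queries in the two cases where a solver must exhaust its search space: the query is a cautious consequence, or it is not a brave consequence. Solvers are assumed to reason from the completion of the ground program and from unfounded sets, and memoing stores ground lemmas. No complexity-theoretic assumption is used. The contributions are the following.

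\begin{description}
\item[$\blacktriangleright$]
We show that \DMS\ never increases the number of unfounded sets needed, for any program and any sideways information passing strategy (SIPS). The gain is at most the number of distinct Magic Sets. In particular, a static SIPS saves no unfounded set at all (Theorem~\ref{thm:bounds}).

\item[$\blacktriangleright$]
We separate \DMS\ from all methods that select a subset of the instantiation. On a family of instances of size $O(n)$ and bounded treewidth, every subset that preserves the answer needs $2^n$ unfounded sets, even if classical reasoning is free. With the left-to-right SIPS, the rewritten program needs one, and a solver with lookahead never has to branch (Theorem~\ref{thm:static}).

\item[$\blacktriangleright$]
We prove that \DMS\ does not simulate memoing. There are positive instances of size $N$ that have memoing tableaux of length $O(N)$, while every resolution refutation after the left-to-right rewriting has length $2^{\Omega(N^{1/12})}$ (Theorem~\ref{thm:loss}).

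\item[$\blacktriangleright$]
We repair the method. The \emph{killed atoms}, which serve in \cite{AFGL} only as a device in the correctness proof, are added to the program. For every program and SIPS, the new rewriting \DMSK\ simulates ground resolution on the original rules, with an overhead factor independent of the database (Theorem~\ref{thm:sim}).

\item[$\blacktriangleright$]
We prove that memoing simulates neither \DMS\ nor \DMSK. On instances padded with failing subgoals, the magic atoms let resolution carry out a given Frege proof (Proposition~\ref{prop:frege}). Thus \DMS\ is incomparable with memoing, and \DMSK\ is strictly stronger than memoing (Theorem~\ref{thm:memo}).
\end{description}

All the separations hold for one fixed program, so they concern data complexity.

\paragraph*{Organization.}
Section~\ref{sec:prelim} introduces the proof systems and the properties of \DMS\ that we use. Section~\ref{sec:static} compares dynamic with static relevance, and Section~\ref{sec:memo} compares \DMS\ with memoing. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

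\section{Preliminaries}\label{sec:prelim}

This section defines the two cost measures, memoing tableaux, and the ground form of the Magic Set rewriting.

\subsection{Programs and Goals}

We use the language of \cite{AFGL}. A rule $r$ has a nonempty head $H(r)$, a positive body $B^+(r)$ and a negative body $B^-(r)$. Throughout, \p\ is a safe disjunctive Datalog program with stratified negation, whose intensional (IDB) predicates have positive arity. The query is a ground IDB atom $q$.

Given a database, $G$ denotes the instantiation of \p\ with the extensional (EDB) literals evaluated. That is, rules with a false EDB literal are deleted, and true EDB literals and EDB facts are dropped. Atoms occurring in no rule are false and can be ignored. Stratified programs have stable models. This applies also to any subset of $G$ extended with facts.

A \emph{goal} $\gamma$ is one of the literals $q$ and $\neg q$. It is \emph{refutable} if no stable model satisfies it. Thus $\neg q$ is refutable when $q$ is a cautious consequence, and $q$ is refutable when it is not a brave consequence.

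\subsection{Refutations and Unfounded Sets}

Let $G$ be a ground program. For each rule $r$ and each proper subset $J$ of $H(r)$ there is a \emph{body variable} $\beta_{r,J}$. It stands for the conjunction $L_1\wedge\dots\wedge L_j$ of the body literals of $r$ and the negations of the atoms in $J$. Its \emph{defining clauses} are $\neg\beta_{r,J}\vee L_i$ for $1\le i\le j$, and $\beta_{r,J}\vee\neg L_1\vee\dots\vee\neg L_j$. The \emph{rule clause} of $r$ is $\neg\beta_{r,\emptyset}\vee\bigvee H(r)$. For a set $U$ of atoms, the \emph{loop clauses} of $U$ are
\[
\neg a\ \vee\ \bigvee\{\beta_{r,H(r)\setminus U}\mid H(r)\cap U\neq\emptyset,\ B^+(r)\cap U=\emptyset\}\qquad(a\in U).
\]
The \emph{completion} $\Comp(G)$ consists of the defining clauses, the rule clauses and the loop clauses of singletons.

An interpretation $M$ gives each body variable its defined value. A rule whose variable occurs in the clause above and is true in $M$ is an \emph{external support} of $U$ in $M$. So $M$ violates a loop clause of $U$ exactly when $U$ meets $M$ and has no external support, that is, when $U$ is an unfounded set containing a true atom. A model of $G$ is stable if and only if it satisfies all loop clauses \cite{LRS,Lee}.

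\begin{definition}[Cost Measures]
Let $\gamma$ be refutable for $G$.
\begin{enumerate}
\item $\unf(G,\gamma)$ is the least number of sets whose loop clauses, together with $\Comp(G)$ and $\gamma$, are unsatisfiable.
\item A \emph{refutation} of $(G,\gamma)$ is a resolution refutation of $\Comp(G)$, $\gamma$ and all loop clauses. The least number of clauses in a refutation is $\len(G,\gamma)$.
\end{enumerate}
\end{definition}

Clearly $\unf\le\len$. The measure $\len$ models backtracking and clause learning with arbitrary heuristics and restarts \cite{GS,GKS}. The measure $\unf$ is more robust. It bounds the running time of any solver whose inferences follow classically from the completion, the goal and the loop clauses of the sets it constructs, even if the solver has a SAT oracle or defines new variables. Solvers that first translate the program by means of level rankings \cite{Janhunen} are outside this model.

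By \emph{lookahead} we mean the closure of $\gamma$ under three polynomial-time operations:
\begin{enumerate}
\item unit propagation on the completion;
\item \emph{probing}, which asserts the complement of a literal whose assumption leads to a conflict by unit propagation;
\item falsifying a set $U$ such that every rule with a head atom in $U$ has a false body or a positive body atom in $U$.
\end{enumerate}
The operations are monotone, so their order does not affect whether a conflict is reached.

We use two standard facts on resolution. If a non-tautological clause follows from clauses over $O(1)$ variables, then one of its subclauses has a derivation of length $O(1)$ over these variables. Moreover, replacing initial clauses by subclauses, or variables by literals or constants, never lengthens a refutation. The \emph{width} of a refutation is the size of its largest clause.

\subsection{Hyper Tableaux with Memoing}

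For a positive program, a hyper tableau \cite{BFN} proves that $q$ is a cautious consequence by forward chaining. It extends a branch with a rule whose body holds on the branch, splitting on the head atoms, and it closes the branches that contain $q$. With memoing, a set of atoms that has been shown to lead to $q$ is stored and closes every branch containing it.

\begin{definition}[Memoing Tableau]
A \emph{memoing tableau} for a positive ground program $G$ and a query $q$ is a sequence $S_1,\dots,S_L$ of sets of atoms with $S_L=\emptyset$, such that each $S_i$ satisfies one of the following conditions:
\begin{enumerate}
\item $q\in S_i$; or,
\item there is $r\in G$ with $B^+(r)\subseteq S_i$ such that, for every $h\in H(r)$, the set $S_i\cup\{h\}$ contains some $S_j$ with $j<i$.
\end{enumerate}
\end{definition}

A \emph{classical refutation} for $G$ and $q$ is a resolution refutation of $\neg q$ and the clauses
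\[
cl(r)\ =\ \bigvee_{a\in H(r)\cup B^-(r)}a\ \vee\bigvee_{b\in B^+(r)}\neg b\qquad(r\in G).
\]
For fixed \p, a memoing tableau of length $L$ yields a classical refutation of length $O(L)$. Indeed, a subclause of $\bigvee_{a\in S_i}\neg a$ is obtained from $cl(r)$ and the earlier clauses in at most $|H(r)|$ steps. In turn, a classical refutation of length $L$ gives $\len(G,\neg q)=O(L)$.

\subsection{Dynamic Magic Sets}

Fix any SIPS in the sense of \cite[Section~3.2]{AFGL}. We write $\Gm$ for the instantiation of $\DMS(q,\p)$ on the given database, again with EDB literals evaluated. Its atoms are the \emph{standard} atoms of $G$ and the \emph{magic} atoms. A magic atom for an adorned predicate $p^\alpha$ \emph{covers} the ground $p$-atoms that agree with it on the arguments bound by $\alpha$. We need only two properties of the rewriting.

\begin{description}
\item[(M1)] $\Gm$ consists of \emph{magic rules} and \emph{modified rules}. A magic rule has a single magic atom as its head and has no negation. One of them, the \emph{seed}, is a fact that covers $q$. A modified version of $r\in G$ is obtained by adding to the body of $r$ magic atoms that cover all its head atoms.

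\item[(M2)] Let $r\in G$, and let the magic atom $m$ cover a head atom of $r$. Say that a set $B$ \emph{triggers} $m$ and the heads of all magic rules with body contained in $\{m\}\cup B$. Then $B^+(r)$ has an ordering $b_1,\dots,b_j$ in which each $b_i$ is covered by an atom triggered by $\{b_1,\dots,b_{i-1}\}$. Each atom of $B^-(r)$ is covered by an atom triggered by $B^+(r)$. Finally, $r$ has a modified version whose magic atoms are all triggered by $B^+(r)$.
\end{description}

Both properties are read off the functions Generate and Modify of \cite{AFGL}. The ordering in (M2) comes from a linear extension of the SIPS.

A set $N$ of atoms is \emph{closed} if it satisfies all magic rules, including the seed. By $\Rel(N)$ we denote the set of standard atoms covered by a magic atom in $N$. The next lemma isolates an argument from the soundness proof in \cite{AFGL}.

\begin{lemma}\label{lem:closed}
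Let $N$ be closed, and let $r\in G$ have a head atom in $\Rel(N)$. Then one of the following holds:
\begin{enumerate}
\item[(i)] some atom of $B^+(r)$ belongs to $\Rel(N)\setminus N$;
\item[(ii)] all atoms of $r$ belong to $\Rel(N)$, and $r$ has a modified version $r'$ with $B^+(r')\subseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (M2) with some $m\in N$. If $B^+(r)\not\subseteq N$, the first $b_i\notin N$ is covered by an atom of $N$, which gives (i). Otherwise all atoms triggered by $B^+(r)$ are in $N$, which gives (ii).
\end{proof}

\subsection{Simple Programs}

Our examples are ground programs of the following kind. Each rule is a disjunctive fact $a\vee b$, or has one head atom and a list of at most seven body literals. Atoms are \emph{lower} or \emph{upper}. Disjunctive facts and negative literals contain only lower atoms, and a rule with a lower head has only positive lower atoms in its body. We call such programs \emph{simple}. In positive examples all atoms are lower.

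Every simple program is the ground program $G$ of one fixed program $\p_*$, on a database with one fact per rule. To see this, write a lower atom $a$ as $p_0(a)$ and an upper atom $a$ as $p_1(a)$. There are finitely many rule shapes, and $\p_*$ has one rule and one EDB predicate for each, for example
\[
\begin{array}{l}
p_0(X)\vee p_0(Y)\derives e_1(X,Y).\\
p_0(X)\derives e_2(X,Y_1,Y_2),\ p_0(Y_1),\ p_0(Y_2).
\end{array}
\]
The lower part of $\p_*$ is essentially the Strategic Companies program of \cite{AFGL}.

Unless stated otherwise, $\p_*$ comes with the \emph{left-to-right} SIPS, in which the EDB atom comes first and each positive body atom precedes all later literals. Then all adornments are bound, and each atom $a$ has one magic atom $m(a)$. The seed is $m(q)$, and a fact $a\vee b$ becomes
\[
m(a)\derives m(b).\qquad m(b)\derives m(a).\qquad a\vee b\derives m(a),\ m(b).
\]
A rule $h\derives b_1,\dots,b_j$ becomes
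\[
m(b_i)\derives m(h),\ b_1,\dots,b_{i-1}.\quad(1\le i\le j)\qquad
h\derives m(h),\ b_1,\dots,b_j.
\]
Negative literals are treated in the same way, but are omitted from the bodies of magic rules.

\begin{example}\label{ex:cell}\em
Consider the query $c$ and the program
\[
x\vee\bar x.\qquad c\derives x,\ a.\qquad a\derives e.\qquad e\derives\bar x.
\]
The atom $e$ is true in one of the two stable models. In the rewritten program, $m(e)$ requires $m(a)$, which requires $x$, while $e$ requires both $m(e)$ and $\bar x$. So $e$ is always false, and a single probe shows this. \hfill$\Box$
\end{example}

\section{Dynamic versus Static Relevance}\label{sec:static}

In the rewritten program, irrelevant atoms are false and provide no support. A set $U$ therefore behaves like its relevant part, and this part changes with the model. One set can thus do the work of many. We first bound this effect and then show that the bound is attained.

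\subsection{General Bounds}

Let $\gamma$ be refutable for $G$.

\begin{lemma}\label{lem:never}
$\unf(\Gm,\gamma)\le\unf(G,\gamma)$.
\end{lemma}
\begin{proof}
Let $\mathcal{U}$ be a family of sets of standard atoms. Suppose that $M'$ satisfies $\Comp(\Gm)$, $\gamma$ and the loop clauses of $\mathcal{U}$ in $\Gm$. It suffices to construct $M$ with the same properties for $G$.

Let $R=\Rel(M')$, and let $A$ be the set of standard atoms in $M'$. Each atom of $A$ is supported by a modified rule, so $A\subseteq R$. Let $G_0$ consist of the rules of $G$ without head atoms in $R$, and let $M$ be a stable model of $G_0$ together with the facts $A$. Then $M\cap R=A$, so $M$ and $M'$ agree on $R$. Since $q\in R$, the goal holds in $M$.

We check that $M$ satisfies each rule $r\in G\setminus G_0$, by applying Lemma~\ref{lem:closed} to $M'$. In case (i) the body of $r$ is false in $M$. In case (ii), $M'$ satisfies $r'$ and its magic atoms, and hence satisfies $r$. As all atoms of $r$ are in $R$, so does $M$.

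Now let $U$ be a singleton or a member of $\mathcal{U}$, with $U\cap M\neq\emptyset$. If $U\cap A=\emptyset$, the stability of $M$ gives an external support of $U$ in $G_0$. Otherwise $U$ has an external support in $M'$, which is a modified version of some $r\in G$. Here $H(r)\subseteq R$ and $B^+(r)\subseteq M'$, so case (ii) applies and all atoms of $r$ are in $R$. Hence $r$ is an external support of $U$ in $M$.
\end{proof}

For the converse we use the \emph{magic variant} $M^*$ of an interpretation $M$ of $G$, introduced in \cite{AFGL}. It is the least closed set $N$ with $M\cap\Rel(N)\subseteq N$. Its standard atoms are exactly those of $M\cap\Rel(M^*)$. We call the set of its magic atoms the \emph{Magic Set} of $M$. Let $K$ be the number of distinct Magic Sets of the models of $\Comp(G)$ and $\gamma$.

\begin{lemma}\label{lem:atmost}
$\unf(G,\gamma)\le K\cdot\unf(\Gm,\gamma)$.
\end{lemma}
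\begin{proof}
Let $M$ satisfy $\Comp(G)$ and $\gamma$. We first show that $M^*$ satisfies $\Comp(\Gm)$ and $\gamma$. The goal holds because $q\in\Rel(M^*)$. The magic rules hold by definition, and each true magic atom is supported by the rule that first derives it.

If the body of a modified version of $r$ is true in $M^*$, then case (ii) of Lemma~\ref{lem:closed} applies to $r$. So $M$ and $M^*$ agree on the atoms of $r$, and the head is true. Finally, let $a\in M^*$ be standard, and let $r$ be an external support of $\{a\}$ in $M$. Case (i) is impossible because $B^+(r)\subseteq M$. The rule $r'$ of case (ii) is then an external support of $\{a\}$ in $M^*$.

Fix an optimal family for $(\Gm,\gamma)$. By the above, it contains a set $U'$ that meets $M^*$ and has no external support in $M^*$. Put
\[
N=M^*\setminus U',\qquad U=U'\cap\Rel(N).
\]
The set $N$ is closed, since a magic rule with body in $N$ and head in $U'$ would be an external support of $U'$. Note also that $M\cap\Rel(N)\subseteq M^*$.

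The set $U$ meets $M$. Otherwise $M\cap\Rel(N)\subseteq N$, and the minimality of $M^*$ would give $M^*\subseteq N$, although $U'$ meets $M^*$.

Suppose that $U$ has an external support $r$ in $M$, and apply Lemma~\ref{lem:closed} to $N$. In case (i), some $b\in B^+(r)$ lies in $M\cap\Rel(N)$ but not in $N$. Then $b\in U'$, hence $b\in U$, a contradiction. In case (ii), $B^+(r')$ is contained in $M^*$ and disjoint from $U'$. The atoms of $B^-(r)$ and $H(r)\setminus U'$ are false in $M$, and so in $M^*$. Thus $r'$ is an external support of $U'$, again a contradiction.

Hence $M$ violates a loop clause of $U$. Since $U$ depends only on $U'$ and on the Magic Set of $M$, at most $K\cdot\unf(\Gm,\gamma)$ sets arise in this way.
\end{proof}

Call a SIPS \emph{static} if the bodies of its magic rules contain only magic and EDB atoms. In this case $K\le1$. The two lemmas give the following result.

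\begin{theorem}\label{thm:bounds}
For every disjunctive Datalog program with stratified negation, every SIPS, every database and every refutable goal $\gamma$,
\[
\unf(\Gm,\gamma)\ \le\ \unf(G,\gamma)\ \le\ K\cdot\unf(\Gm,\gamma).
\]
For a static SIPS, $\unf(\Gm,\gamma)=\unf(G,\gamma)$.
\end{theorem}

\subsection{Exponential Separation Result}

We arrange copies of Example~\ref{ex:cell} in a ring. Let $n\ge2$, let $i$ range over $0,\dots,n-1$ with $i+1$ taken modulo $n$, and let $b\in\{0,1\}$. The program $\Ring$ has the disjunctive facts $x_i^0\vee x_i^1$ and $s_i\vee\bar s_i$, and the \emph{ring rules}
\[
\begin{array}{ll}
c_i\derives x_i^b,\ a_i^b. \qquad\qquad & a_i^b\derives x_i^b,\ c_{i+1}.\\
a_i^b\derives e_i^b. & e_i^b\derives x_i^{1-b}.
\end{array}
\]
The remaining rules make the answer depend on every ring rule:
\[
\begin{array}{ll}
c_i\derives s_i. & \aok_{2i+b}\derives\bar s_{i+1}.\\
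\aok_{2i+b}\derives x_i^{1-b}. \qquad\qquad & \aok_{2i+b}\derives s_{i+1},\ c_i,\ a_i^{1-b}.\\
w_{2n}\derives s_i. & w_{2n}\derives\naf c_0.\\
w_j\derives\aok_j,\ w_{j+1}. & (0\le j<2n)
\end{array}
\]
The query is $w_0$. The program is simple, with the $w_j$ as upper atoms, and it has $O(n)$ rules.

The graph joining atoms that share a rule has bounded treewidth. Indeed, let layer $i$ consist of the atoms $x,s,\bar s,c,a,e$ with subscript $i$, and the atoms $\aok,w$ with subscript $2i$ or $2i+1$. The bags formed by $w_{2n}$ and the layers $0$, $i$, $i+1$ are a path decomposition.

\begin{lemma}\label{lem:ringupper}
Lookahead on $\Ringm$ derives a conflict from $\neg w_0$. Moreover, $\unf(\Ringm,\neg w_0)\le1$ and $\len(\Ringm,\neg w_0)=O(n)$.
\end{lemma}
\begin{proof}
Initially $m(w_0)$ is true and $w_0$ is false. Suppose that $m(w_j)$ is true and $w_j$ is false, where $j=2i+b<2n$. Then $m(\aok_j)$ is true, and we probe $\neg\aok_j$. Unit propagation makes $\bar s_{i+1}$ and $x_i^{1-b}$ false. It also derives the magic atoms of their disjunctive facts, and hence $s_{i+1}$ and $x_i^b$. It continues with
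\[
m(c_i),\ m(a_i^b),\ m(c_{i+1}),\ c_{i+1},\ a_i^b,\ c_i,\ m(a_i^{1-b}),\ m(e_i^{1-b}),\ e_i^{1-b},\ a_i^{1-b},
\]
and finally derives $\aok_j$, a conflict. So $\aok_j$ is asserted, $m(w_{j+1})$ becomes true and $w_{j+1}$ becomes false. At $j=2n$, propagation makes all $s_i$ false and $c_0$ true.

Next we probe $e_i^b$. Its only rule forces $x_i^{1-b}$ and $m(e_i^b)$, and the latter forces $m(a_i^b)$. There are two rules for $m(a_i^b)$. One contains the false atom $s_{i+1}$, so the other forces $x_i^b$. But the only support of $x_i^b$ requires $x_i^{1-b}$ to be false. Hence all $e_i^b$ become false.

Let $U$ consist of all $c_i$ and all $a_i^b$. Each rule with head in $U$ has a positive body atom in $U$, or contains some $s_i$ or $e_i^b$. So $U$ is falsified, in conflict with $c_0$. Each probe used $O(1)$ clauses of bounded size, and the last step used one loop clause of size $O(n)$.
\end{proof}

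By the query equivalence of \DMS\ \cite{AFGL}, $w_0$ is a cautious consequence of $\Ring$.

\begin{lemma}\label{lem:ringlower}
If $G\subseteq\Ring$ has $w_0$ as a cautious consequence, then $\unf(G,\neg w_0)\ge2^n$.
\end{lemma}
\begin{proof}
We first show that $G$ contains all disjunctive facts and all ring rules. The stable models of $G$ correspond to the choices of one atom from each of its disjunctive facts. All of them contain $w_0$, and hence every $\aok_j$.

If $s_{i+1}\vee\bar s_{i+1}$ were missing, $\aok_{2i}$ and $\aok_{2i+1}$ would need both $x_i^0$ and $x_i^1$. So all these facts are present. Consider a stable model in which $s_{i+1}$ is true and $s_i$ is false. For some $b$ the atom $x_i^{1-b}$ is false, and then $\aok_{2i+b}$ needs $c_i$ and $a_i^{1-b}$. In turn $c_i$ needs $x_i^b$. So $x_i^0\vee x_i^1$ is present, and both values of $b$ occur in such models. In the model with $x_i^b$ true, $e_i^b$ is false, and each of $c_i$, $a_i^b$, $a_i^{1-b}$, $e_i^{1-b}$ is true and has just one possible supporting rule. As $i$ and $b$ vary, these are all the ring rules.

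For $\xi\in\{0,1\}^n$, let $M_\xi$ contain
\[
\bar s_i,\quad x_i^{\xi_i},\quad e_i^{1-\xi_i},\quad a_i^0,\quad a_i^1,\quad c_i\qquad(0\le i<n),
\]
together with those $\aok_j$ that then have a rule with true body in $G$. All $w_j$ are false. By inspection, $M_\xi$ satisfies $\Comp(G)$ and $\neg w_0$.

Suppose that $M_\xi$ violates a loop clause of $U$. Then $U$ contains none of $\bar s_i$, $x_i^{\xi_i}$, $e_i^{1-\xi_i}$, $a_i^{1-\xi_i}$ and the true $\aok_j$, since the first such atom in this list would give an external support. Moreover, $c_i\in U$ implies $a_i^{\xi_i}\in U$, and $a_i^{\xi_i}\in U$ implies $c_{i+1}\in U$. As $U$ meets $M_\xi$, it contains $a_i^{\xi_i}$ but not $a_i^{1-\xi_i}$, for every $i$. Thus $U$ determines $\xi$, and $2^n$ sets are needed to exclude all $M_\xi$.
\end{proof}

\begin{theorem}\label{thm:static}
For the fixed program $\p_*$ with the left-to-right SIPS, there are databases of size $O(n)$, with ground programs of bounded treewidth, and a cautiously true query $q$ such that:
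\begin{enumerate}
\item every subset of the instantiation that preserves the answer needs at least $2^n$ unfounded sets to refute $\neg q$;
\item after \DMS, there is a refutation of length $O(n)$ with one unfounded set, and lookahead refutes $\neg q$ without branching.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:ringupper} and~\ref{lem:ringlower} to the database of $\Ring$.
\end{proof}

The first item holds however much time is spent on choosing the subset. The example also shows that the factor $K$ in Theorem~\ref{thm:bounds} is exact. Every model of $\Ring$ contains all $\aok_j$. So a model of $\Comp(\Ring)$ and $\neg w_0$ contains $c_0$ and no $s_i$, and following supports around the ring shows that it is some $M_\xi$. Hence $K\le2^n$, and the theorem forces $\unf(\Ring,\neg w_0)=K=2^n$.

\section{Dynamic Magic Sets versus Memoing}\label{sec:memo}

We now turn to proof length, for cautious reasoning.

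\subsection{Overview}

A memoing tableau can store that many atoms are true at once. After \DMS, an atom that would have been true may instead be false because it is irrelevant. The information to be stored is therefore that each atom is \emph{true or irrelevant}. No variable of the rewritten program expresses this, so a clause must say which case applies to each atom. We show that the resulting blow-up cannot be avoided, and that it disappears once the missing variables are supplied. In the other direction, magic atoms record how a subgoal was reached, which the original atoms may be unable to express.

\subsection{A Lower Bound for \DMS}

There is $\delta>0$ such that, for all large even $n$, some 3-regular graph on $V=\{1,\dots,n\}$ has the following property: every $S\subseteq V$ with $|S|\le n/2$ has at least $\delta|S|$ neighbors outside $S$ (see \cite{HLW}). Fix such a graph. It is connected.

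Each vertex has two \emph{copies}. For a copy $x$, let $[x]$ be its vertex and $\bar x$ the other copy. In each rule below, the letters denote copies of pairwise distinct vertices. The positive simple program $\Tour$ has $\Theta(n^3)$ rules:
\[
\begin{array}{ll}
r_1: & \ain_x\vee\ain_{\bar x}.\qquad \aon_x\vee\aoff_x.\qquad t_{xy}\vee t_{yx}.\\
r_2: & d_{xz}\derives t_{xz}.\\
r_3: & d_{xz}\derives t_{xy},\ d_{yz}.\\
r_4: & d_{xz}\derives\ain_{\bar z}.\\
r_5: & q\derives\aon_z,\ d_{xz},\ \aoff_z.\\
r_6: & q\derives\ain_{y_1},\ d_{xy_1},\ \ain_{y_2},\ d_{xy_2},\ \ain_{y_3},\ d_{xy_3},\ \ain_x.
\end{array}
\]
In $r_6$, the vertices $[y_1],[y_2],[y_3]$ are the neighbors of $[x]$.

The program selects one copy of each vertex and guesses an orientation $t$. The atom $d_{xz}$ says that $x$ reaches $z$ or that $z$ is not selected. The query holds because every tournament has a vertex that reaches all others. Rule $r_5$ never fires in a stable model, but it lets $d_{xz}$ be relevant when $z$ is not selected.

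\begin{lemma}\label{lem:tableau}
$\Tour$ has a memoing tableau of length $O(n^3)$.
\end{lemma}
\begin{proof}
For $[x]\le k\le n$, let
\[
S_{x,k}=\{\ain_x\}\cup\{d_{xz}\mid [z]\le k,\ [z]\neq[x]\}.
\]
We store these sets in order of decreasing $k$. From $S_{x,n}$, splitting on the copies of the three neighbors and applying $r_6$ gives $q$.

From $S_{x,k}$ with $k<n$, split on the copies of vertex $k+1$. On the branch with $\ain_y$, derive $d_{x\bar y}$ and $d_{y\bar x}$ by $r_4$, and split on $t_{xy}\vee t_{yx}$. With $t_{xy}$, rule $r_2$ gives $d_{xy}$, and the branch contains $S_{x,k+1}$. With $t_{yx}$, rule $r_2$ gives $d_{yx}$, and $r_3$ gives $d_{yz}$ for each $d_{xz}\in S_{x,k}$. The branch then contains $S_{y,k+1}$.

Each of the $O(n^2)$ sets needs $O(n)$ intermediate sets. Finally, $\emptyset$ is obtained by splitting on the copies of vertex $1$, since $S_{x,1}=\{\ain_x\}$.
\end{proof}

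For the lower bound we construct assignments that satisfy almost all clauses for $\Tourm$. A \emph{state} of a vertex specifies which copy is \emph{in} (the other is \emph{out}), whether the out copy is \emph{on} or \emph{off}, and a \emph{label} in $\mathbb{Z}_3$. The in copy is always on. There are 12 states.

\begin{definition}[Critical Assignment]
Let $\rho$ assign a state to each vertex, and let $\prec$ be a linear order on $V$. The assignment $I(\rho,\prec)$ is defined as follows.
\begin{enumerate}
\item The atoms $\ain_x$, $\aon_x$, $\aoff_x$ follow $\rho$, and $q$ is false.
\item If $x$ and $y$ are in, $t_{xy}$ is true iff $[x]\prec[y]$. If exactly one is out, $t_{xy}$ is true iff $x$ is out. If both are out, $t_{xy}$ is true iff the label of $[y]$ is that of $[x]$ plus one, or the labels are equal and $[x]<[y]$ as integers.
\item $d_{xz}$ is true iff $z$ is on, and $z$ is out or $t_{xz}$ is true.
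\item $m(d_{xz})$ is true iff $z$ is on. All other magic atoms are true.
\item The body variables of the modified rules $r_6$ are false. All other body variables have their defined values.
\end{enumerate}
\end{definition}

A vertex is a \emph{local minimum} of $\prec$ if it precedes its three neighbors.

\begin{lemma}\label{lem:critical}
Let $C$ be $\neg q$, a clause of $\Comp(\Tourm)$, or a loop clause of $\Tourm$. Then there is a vertex $v$ such that $I(\rho,\prec)$ satisfies $C$ whenever $v$ is not a local minimum of $\prec$.
\end{lemma}
\begin{proof}
The magic rules hold, because each body of a rule for $m(d_{xz})$ contains $\aon_z$, $\ain_z$ or some $m(d_{x'z})$. The modified rules $r_1$, $r_2$, $r_4$ and $r_5$ hold by definition. For $r_3$, suppose that $z$ is on and that $t_{xy}$ and $d_{yz}$ are true. If $z$ is out, or if $z$ is in and $x$ is out, then $d_{xz}$ is true. If $x$ and $z$ are in, then $t_{xy}$ forces $y$ to be in. So $[x]\prec[y]\prec[z]$, and again $d_{xz}$ is true.

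The only clause of a modified rule $r_6$ that can fail is the one deriving its body variable from its body. It fails only if $[x]$ is a local minimum.

For the loop clauses, list the true atoms in the following order:
\begin{enumerate}
\item the seed, then all $m(\aon_z)$ (from $r_5$) and all $m(\aoff_z)$;
\item the true atoms $\aon_z$ and $\aoff_z$, then the true $m(d_{xz})$ (from $r_5$);
\item all $m(t_{xy})$ (from $r_3$, with $z$ the in copy of a third vertex);
\item $m(\ain_{\bar z})$ for each in copy $z$ (from $r_4$), then $m(\ain_z)$;
\item the true atoms $\ain_x$ and $t_{xy}$, then the true $d_{xz}$ (from $r_4$ or $r_2$).
\end{enumerate}
Each listed atom is the only true head atom of a rule, other than a modified $r_6$, whose body is listed earlier. If a set $U$ contains a true atom, the rule for its first true atom contributes a true body variable to the loop clauses of $U$.
\end{proof}

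We next examine how the variables depend on $\prec$. Going through the rules of $\Tourm$, each variable whose value depends on $\prec$ equals, on all critical assignments, a conjunction of one of these forms:
\begin{enumerate}
\item[(a)] $t_{xy}$ or $\aon_z\wedge t_{xy}$, where $z=y$ is allowed;
\item[(b)] $d_{xy}$;
\item[(c)] a proper prefix of the body of $r_6$;
\item[(d)] $t_{xy}\wedge d_{yz}$.
\end{enumerate}
The \emph{scope} of the variable is the set of at most four vertices mentioned in the conjunction. Its value depends only on the states and the order of these vertices.

Let $\prec^v$ be the order obtained from $\prec$ by moving $v$ to the front. The next lemma says that, for a single literal, a change of states can imitate this move.

\begin{lemma}\label{lem:mimic}
Let a literal $\ell$ with scope $Z$ be false in $I(\rho,\prec)$ and true in $I(\rho,\prec^v)$. Then $v\in Z$. For each $Y\subseteq Z\setminus\{v\}$ there is $\rho'$, equal to $\rho$ on $Y$, such that $\ell$ is true in $I(\rho',\prec')$ for every order $\prec'$ that agrees with $\prec$ on $Y$.
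\end{lemma}
\begin{proof}
An atom $t_{xy}$ or $d_{xy}$ can change only if $x$ and $y$ are in. It can become true only if $v=[x]$, and false only if $v=[y]$. In particular $v\in Z$. Below, states are left unchanged unless stated otherwise.

If $\ell$ is negative, some conjunct $t_{xy}$ or $d_{xy}$ becomes false. Make $y$ out and off. Then this conjunct is false for every order.

Now let $\ell$ be positive, so that all conjuncts are true after the move. In forms (a)--(c), we have $v=[x]$. Each conjunct $t$ or $d$ has first index $x$ and an in copy as second index, and no other conjunct mentions $v$. For (c) this holds because $\ain_x$ comes last in $r_6$. Make $x$ out. Then all conjuncts are true for every order.

In form (d), suppose first that $d_{yz}$ becomes true. Then $v=[y]$, and $y$ and $z$ are in. Since $t_{xy}$ holds after the move, $x$ is out. Make $y$ out, and give $[y]$ the label of $[x]$ plus one. Both conjuncts are then true for every order.

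Otherwise $t_{xy}$ becomes true. Then $v=[x]$, the copy $y$ is in, and $d_{yz}$ is true already for $\prec$. Make $x$ out, so that $t_{xy}$ is true for every order. If $z$ is out, or if $[y],[z]\in Y$, this suffices. In the remaining case $z$ is in. If $[z]\notin Y$, make $z$ out and on. If $[z]\in Y$ and $[y]\notin Y$, make $y$ out, and give $[y]$ the label of $[x]$ plus one. Again both conjuncts are true for every order.
\end{proof}

We also need the sunflower lemma \cite{ER}: among more than $24(p-1)^4$ distinct sets of size at most four, there are $p$ sets whose pairwise intersections all equal one set, the \emph{kernel}.

\begin{theorem}\label{thm:loss}
The positive program $\Tour$ has size $N=\Theta(n^3)$ and a memoing tableau of length $O(N)$. With the left-to-right SIPS,
\[
\len(\Tourm,\neg q)\ \ge\ 2^{\Omega(n^{1/4})}\ =\ 2^{\Omega(N^{1/12})}.
\]
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:tableau}. For the second, let $w$ be the largest integer with $24(6w+2)^4<\delta n/16$, so that $w=\Omega(n^{1/4})$. Consider a refutation with $L$ clauses.

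\medskip\noindent
\emph{Choice of the states.}
A \emph{core} consists of a set $Y$ of at most three vertices, states for them, and an order on $Y$. There are at most $cn^3$ cores, for a constant $c$. Given a clause $C$, a \emph{petal} of the core consists of a nonempty set $D\subseteq V\setminus Y$ of at most four vertices and states for them, such that $C$ is true in every critical assignment that extends the core and these states. The core is \emph{heavy} for $C$ if it has $w$ petals with pairwise disjoint vertex sets.

Choose $\rho$ uniformly at random. It agrees with none of $w$ given disjoint petals with probability at most $(1-12^{-4})^w$. Assume, for a contradiction, that
\[
L\cdot cn^3\cdot(1-12^{-4})^w<1.
\]
By the union bound we can then fix $\rho$ such that, for every clause $C$ of the refutation and every core heavy for $C$, the states $\rho$ agree with some petal of that core.

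\medskip\noindent
\emph{A clause that depends on many vertices.}
For a clause $C$, let $\mu(C)$ be the least size of a set $S\subseteq V$ such that $C$ is true in $I(\rho,\prec)$ whenever $\prec$ has no local minimum in $S$. The set $S=V$ always qualifies, because every order has a local minimum.

By Lemma~\ref{lem:critical}, initial clauses have $\mu\le1$. The measure of a resolvent is at most the sum of the measures of its premises. The empty clause has $\mu=n$, since a breadth-first order from any vertex has that vertex as its only local minimum. So the first clause $C$ with $\mu(C)>n/4$ has $\mu(C)\le n/2$. Let $S$ be a set of size $\mu(C)$ that qualifies for $C$.

At least $\delta n/4$ vertices $v\notin S$ have a neighbor $u\in S$. For each such $v$, the minimality of $S$ gives an order $\prec_v$ that falsifies $C$ and has no local minimum in $S\setminus\{u\}$. After moving $v$ to the front, there is no local minimum in $S$, so $C$ is true. Hence the move makes some literal $\ell_v$ of $C$ true. Let $Z_v$ be its scope, which contains $v$.

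\medskip\noindent
\emph{A heavy core.}
Each set occurs as $Z_v$ for at most four vertices $v$, so there are at least $\delta n/16$ distinct scopes. Select one $v$ for each of them. By the sunflower lemma, $6w+3$ of these scopes have a common kernel $Y$, and $|Y|\le3$ because they are distinct. Discard the at most three with $v\in Y$. There are at most six orders on $Y$, so for $w$ of the remaining vertices $v$ the orders $\prec_v$ agree on $Y$.

Consider the core given by $Y$, the states $\rho$ on $Y$, and this common order. Applied to $\ell_v$, Lemma~\ref{lem:mimic} yields a petal on $Z_v\setminus Y$ for each of these $w$ vertices. The petals are pairwise disjoint, so the core is heavy for $C$. By the choice of $\rho$, the clause $C$ is then true in $I(\rho,\prec)$ for every $\prec$ that extends the order of the core. But $\prec_v$ is such an order and falsifies $C$.

This contradiction shows that $L\ge(1-12^{-4})^{-w}/(cn^3)=2^{\Omega(n^{1/4})}$.
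\end{proof}

The effect of the SIPS was also left for future work in \cite{AFGL}. Let the \emph{parallel} SIPS of $\p_*$ be the static one in which the EDB atom is the only body atom that precedes other atoms.

\begin{corollary}
For $\p_*$, each of the left-to-right and the parallel SIPS has a family of databases, of size $N$, on which \DMS\ has refutations of length $O(N)$, while with the other SIPS it needs length $2^{N^{\Omega(1)}}$.
\end{corollary}
\begin{proof}
On $\Ring$, the left-to-right SIPS gives linear length by Lemma~\ref{lem:ringupper}, and the parallel one needs length $2^n$ by Theorem~\ref{thm:bounds} and Lemma~\ref{lem:ringlower}. On $\Tour$, the parallel SIPS lets unit propagation derive all magic atoms from the seed. This recovers the clauses $cl(r)$, so Theorem~\ref{thm:loss} gives the opposite separation.
\end{proof}

\subsection{\DMS\ with Killed Atoms}

In \cite{AFGL}, an IDB atom is called killed if it is relevant and false. This is exactly the negation of ``true or irrelevant'', so we make it part of the program.

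\begin{definition}[The Rewriting \DMSK]
The program $\DMSK(q,\p)$ extends $\DMS(q,\p)$ with one rule for each adorned predicate $p^\alpha$:
\[
\mathit{killed\_p}(\bar X)\derives\mathit{magic}(p^\alpha(\bar X)),\ \naf p(\bar X).
\]
For safety, each variable that is free in $\alpha$ is guarded by an EDB predicate that holds for all constants.
\end{definition}

Let $\Gk$ be the resulting ground program, and write $k(a)$ for the killed atom of $a$. Its rules are $k(a)\derives m,\ \naf a$, one for each magic atom $m$ that covers $a$. If there is none, $k(a)$ is an atom without rules. For fixed \p, a bounded number of clauses of $\Comp(\Gk)$, each of bounded size, thus express
\begin{equation}\label{eq:killed}
k(a)\ \leftrightarrow\ \Bigl(\neg a\wedge\bigvee\{m\mid m\mbox{ covers }a\}\Bigr).
\end{equation}
The new atoms occur in no rule body. So $\Gk$ and $\Gm$ have the same stable models up to these atoms, and \DMSK\ preserves brave and cautious answers. Every completion or loop clause of $\Gm$ is also one of $\Gk$. Hence all our upper bounds for \DMS\ hold for \DMSK.

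\begin{theorem}\label{thm:sim}
Let \p\ be a disjunctive Datalog program with stratified negation, with any SIPS. There is a constant $c$ such that the following holds for every database and ground query $q$. If $G$ and $q$ have a classical refutation of length $L$ and width $W$, then $(\Gk,\neg q)$ has a refutation of length at most $cL$ and width at most $\max(W,c)$, which uses only the completion and the goal. In particular, for positive \p, a memoing tableau of length $L$ gives $\len(\Gk,\neg q)=O(L)$.
\end{theorem}
\begin{proof}
We may assume that the classical refutation contains no tautologies. Replace each atom $a$ in it by $\neg k(a)$. This preserves all resolution steps, so it suffices to show that each new initial clause follows from completion clauses and the goal, over $O(1)$ variables.

The clause $\neg q$ becomes $k(q)$. It follows from the goal, the seed and (\ref{eq:killed}). The clause $cl(r)$ becomes
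\[
\bigvee_{a\in H(r)\cup B^-(r)}\neg k(a)\ \vee\bigvee_{b\in B^+(r)}k(b).
\]
Take the clauses expressing (\ref{eq:killed}) for the atoms of $r$. For each magic atom that covers a head atom of $r$, add the defining and rule clauses of the rules given by (M2). All these clauses involve $O(1)$ variables.

Suppose that an assignment satisfies them and falsifies the displayed clause. The atoms of $H(r)\cup B^-(r)$ are then killed, and hence false. Since $H(r)\neq\emptyset$, some true magic atom $m$ covers a head atom. Let $b_1,\dots,b_j$ be the ordering that (M2) gives for $m$. If $b_1,\dots,b_{i-1}$ are true, then $b_i$ is covered by a true magic atom. As $b_i$ is not killed, it is true. By induction all of $B^+(r)$ is true, and so are the magic atoms of the modified rule in (M2). This rule has a true body and a false head, a contradiction.
\end{proof}

When all arguments are bound, as in $\p_*$, the repair costs one ground rule per magic atom. With free arguments the new rules range over the constants, which is polynomial for fixed \p\ but may enlarge the instantiation.

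\subsection{A Lower Bound for Memoing}

It remains to show that memoing cannot simulate the rewritten programs. A \emph{Frege refutation} of a CNF $F$ is a sequence of formulas over $\neg$ and $\wedge$. It starts with the clauses of $F$, continues by instances of a fixed finite set of sound rule schemes, and ends with a formula $x\wedge\neg x$ \cite{CR}. Its size is its number of symbols.

\begin{proposition}\label{prop:frege}
Let a 3-CNF $F$ have a Frege refutation of size $s$. There is a positive simple program $G$ with $O(s^2)$ rules and a query $q$ such that:
\begin{enumerate}
\item $(\Gm,\neg q)$ has a refutation of length $O(s^2)$ and width $O(1)$, which uses only the completion and the goal;
\item $\len(G,\neg q)$ is at least the length of a shortest resolution refutation of $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
For each variable $x$ of the Frege refutation, $G$ has the fact $x^0\vee x^1$. For each clause of $F$ it has a rule with head $q$, whose body lists the atoms that falsify the clause.

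The other rules are padding. Let $\Phi$ be the set of subformulas of the refutation. For each node $o$ of the syntax tree of each $\varphi\in\Phi$, take new atoms $\ago_o$, $\ayes_o$, $\ano_o$. If $o$ is the root, add $q\derives\ago_o$. Depending on the type of $o$, add
\[
\begin{array}{llll}
o=x: & \ago_o\derives x^1,\ \ayes_o.\quad & \ago_o\derives x^0,\ \ano_o.\quad & \\
o=\neg o_1: & \ago_o\derives\ago_{o_1}. & \ayes_{o_1}\derives\ano_o. & \ano_{o_1}\derives\ayes_o.\\
o=o_1\wedge o_2:\quad & \ago_o\derives\ago_{o_1}. & \ayes_{o_1}\derives\ago_{o_2}. & \ayes_{o_2}\derives\ayes_o.\\
 & \ano_{o_1}\derives\ano_o. & \ano_{o_2}\derives\ano_o. &
\end{array}
\]
There are $O(s^2)$ nodes. No padding atom is derivable, but the corresponding magic atoms evaluate the formulas.

\emph{Proof of (1).}
Each step below is an implication over $O(1)$ variables, so it costs $O(1)$ clauses of width $O(1)$. The seed gives $m(\ago_o)$ for all roots $o$. This yields all $m(x^0)$ and $m(x^1)$, and then $x^0\leftrightarrow\neg x^1$.

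Each padding atom occurs in at most two rule bodies. So the completion equates its magic atom with a disjunction of at most two bodies. For example, at a conjunction node it gives
\[
\begin{array}{ll}
m(\ago_{o_1})\leftrightarrow m(\ago_o),\qquad & m(\ago_{o_2})\leftrightarrow m(\ayes_{o_1}),\\
m(\ayes_o)\leftrightarrow m(\ayes_{o_2}),\qquad & m(\ano_o)\leftrightarrow m(\ano_{o_1})\vee m(\ano_{o_2}).
\end{array}
\]
For $\psi\in\Phi$, let $v_\psi$ be $m(\ayes_o)$, where $o$ is the root of the tree of $\psi$. Let $D_\psi$ be $x^1$, $\neg v_{\psi_1}$ or $v_{\psi_1}\wedge v_{\psi_2}$, according as $\psi$ is $x$, $\neg\psi_1$ or $\psi_1\wedge\psi_2$. By induction on $\psi$ we derive $v_\psi\leftrightarrow D_\psi$ and, for every node $o$ at which $\psi$ occurs,
\begin{equation}\label{eq:node}
m(\ayes_o)\leftrightarrow m(\ago_o)\wedge v_\psi,\qquad
m(\ano_o)\leftrightarrow m(\ago_o)\wedge\neg v_\psi.
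\end{equation}
The equivalences at $o$, with (\ref{eq:node}) for its children, imply (\ref{eq:node}) with $D_\psi$ in place of $v_\psi$. At the root of the tree of $\psi$ this gives $v_\psi\leftrightarrow D_\psi$, and (\ref{eq:node}) follows for all occurrences.

Now derive the unit clause $v_\varphi$ for each line $\varphi$ of the Frege refutation. For a clause of $F$, use its modified rule, the seed, $\neg q$ and $O(1)$ of the equivalences $v_\psi\leftrightarrow D_\psi$. For an instance of a scheme, use the units of the premises and the equivalences for the connectives of the scheme. These imply $v_\varphi$ because the scheme is sound. The last line gives a contradiction.

\emph{Proof of (2).}
In a refutation of $(G,\neg q)$, replace $x^1$ by $x$, $x^0$ by $\neg x$, and all other atoms by false. Replace the body variables of disjunctive facts by their values, which are literals or true, and all other body variables by false.

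Each padding rule has a false body atom, so its clauses become true. A loop clause for $x^b$ contains a body variable of $x^0\vee x^1$, so it becomes true or tautological. The same holds for the clauses of the disjunctive facts, the other loop clauses and the goal. The rule for a clause of $F$ leaves just that clause. We obtain a resolution refutation of $F$.
\end{proof}

The short refutation can also be found. By \cite{AFT}, a clause-learning solver that makes random decisions, restarts after each conflict and keeps its learned clauses refutes any clause set with a constant-width refutation in polynomial time, with probability at least $1/2$.

We can now state the complete comparison.

\begin{theorem}\label{thm:memo}
Consider cautious reasoning with ground queries on positive programs, and measure \DMS\ and \DMSK\ by $\len$.
\begin{enumerate}
\item For a fixed program with the left-to-right SIPS, each of \DMS\ and memoing tableaux has polynomial proofs on a family of databases, of size $N$, on which the other needs length $2^{N^{\Omega(1)}}$.
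\item For every fixed program and SIPS, \DMSK\ simulates memoing tableaux with a constant-factor overhead. For the program and SIPS of (1), it has polynomial proofs on a family on which memoing tableaux, and all classical refutations, need length $2^{N^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The fixed program is the lower part of $\p_*$. Tseitin formulas on 3-regular expanders with $n$ vertices are 3-CNFs that have Frege refutations of polynomial size and need resolution refutations of length $2^{\Omega(n)}$ \cite{Urquhart,BW}. Apply Proposition~\ref{prop:frege} to them. Then \DMS\ and \DMSK\ have polynomial refutations, while $\len(G,\neg q)\ge2^{N^{\Omega(1)}}$. This lower bound carries over to classical refutations and memoing tableaux. The remaining claims are Theorems~\ref{thm:loss} and~\ref{thm:sim}.
\end{proof}

\section{Related Work}\label{sec:related}

We group the earlier work by subject and indicate the ideas that we have borrowed.

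\paragraph*{Magic Sets for disjunctive Datalog.}
The closest work is \cite{AFGL}, which was extended to super-coherent programs in \cite{AF}. Killed atoms, magic variants and the link between Magic Sets and unfounded sets all come from \cite{AFGL}, where they are used to prove query equivalence. Theorem~\ref{thm:bounds} is a quantitative form of that link. Both papers evaluate efficiency by experiment, and we know of no earlier separation of dynamic from static relevance that holds for all heuristics and with clause learning. The method of \cite{Greco} selects a subset of the instantiation once its auxiliary predicates have been evaluated, so it is subject to Theorem~\ref{thm:static}.

\paragraph*{Magic Sets and memoing.}
For Horn programs the correspondence is classical \cite{Bry,Ullman}. Hasegawa et al.\ \cite{HIOK} defined non-Horn magic sets for model generation provers. Ohta, Inoue and Hasegawa \cite{OIH} proved that these generate the same number of interpretations as a weak form of relevancy testing. That result compares two ways of pruning a proof tree. Theorem~\ref{thm:loss} concerns proofs that reuse lemmas, where restricting derivations to relevant atoms can destroy the reuse.

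\paragraph*{Proof complexity of answer set solving.}
Our refutations follow the description of solvers by completion and loop formulas \cite{LZ,Lee,GS,GKS}. Lifschitz and Razborov \cite{LR} showed, under a complexity assumption, that describing all stable models without new atoms requires a superpolynomial blow-up. Lemma~\ref{lem:ringlower} concerns the refutation of a single goal and is unconditional. Its counting argument resembles the cost bounds for quantified Boolean formulas in \cite{BBH}. It is unaffected by extension rules such as that of the proof format \cite{DRUPE}, and it holds at bounded treewidth, where dynamic programming takes linear time \cite{JPW}.

J\"arvisalo and Oikarinen \cite{JO} showed that redundant rules can act as extension variables and shorten proofs exponentially. Proposition~\ref{prop:frege} uses this idea, together with the usual simulation of Frege proofs by naming subformulas \cite{CR}. In our case the redundant rules are useless in the original program, and only the rewriting turns them into definitions.

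\paragraph*{Ordering principles.}
The program $\Tour$ is modeled on the graph ordering principle of Segerlind, Buss and Impagliazzo \cite{SBI}, who made it hard for resolution by replacing variables with conjunctions. Hardness through a guessed subset of the domain is due to Dantchev and Riis \cite{DR}. Lemma~\ref{lem:tableau} adapts St{\aa}lmarck's proof \cite{Stalmarck}. The measure $\mu$ and the move to the front follow \cite{BW,BG,GL}. These results do not apply directly to $\Tourm$, because its refutations may also use magic atoms, body variables and loop clauses. Lemmas~\ref{lem:critical} and~\ref{lem:mimic} and the sunflower argument deal with these.

\section{Conclusion}\label{sec:concl}

We have compared Dynamic Magic Sets with static relevance and with memoing, for solvers based on the completion and on unfounded sets.

\begin{itemize}
\item \DMS\ never needs more unfounded sets than the original program, and it can need exponentially fewer than every answer-preserving subset of the instantiation.
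\item In proof length, \DMS\ and hyper tableaux with ground memoing are exponentially incomparable.
\item With killed atoms, the rewriting simulates memoing and is exponentially stronger on some instances.
\end{itemize}

Theorem~\ref{thm:bounds} counts only unfounded sets, and Theorem~\ref{thm:sim} simulates only classical reasoning on the rules. They do not combine into a simulation of every refutation of the original program, which may exploit definitions that are irrelevant to the query \cite{JO}. Our instances were also built for the separations, and we have not implemented \DMSK. It remains to be seen how often killed atoms help in practice, and how the comparison changes when memoing may store lemmas with variables.

\end{document}
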